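# Multiplier-Free Regret Analysis of Online Participant Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Participants in federated learning can be selected online by a primal-dual method followed by randomized rounding. The known proof of this method's dynamic regret bound first establishes a uniform bound on the Lagrange multipliers, then uses it to pay for changes in the constraints. We show that the first stage is unnecessary. Moving the comparison point slightly toward a Slater point cancels the effect of those changes, and the usual analysis of online gradient descent finishes the proof. For the same algorithm and arbitrary step sizes, we recover the regret theorem of Jin et al. with no loss in any constant. We also replace the total variation of the constraints by their quadratic variation. The fit bound and the sub-linear rates are included. We state explicitly the convexity and rounding hypotheses used in the original proof, and show that neither can be omitted.**

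## I. Introduction

A federated learning server must choose devices for each epoch before it knows the cost or the outcome of their training. Jin *et al.* [1] treat this as online optimization with long-term constraints. Their main theorem [1, Thm. 2] bounds the *dynamic regret*, the excess cost over the per-epoch optima. A companion result [1, Thm. 1] bounds the *dynamic fit*, the accumulated constraint violation. For fractional decisions, the algorithm and both bounds are due to Chen, Ling and Giannakis [2].

The obstacle in the regret analysis is a delay of one epoch. A decision computed from the constraint $\mathbf g_t$ is charged against $\mathbf g_{t+1}$. The resulting error is the change in the constraint times the current multiplier, and the algorithm does not cap that multiplier.

The proofs in [1], [2] therefore have two stages. A negative-drift estimate and a first-crossing argument bound all the multipliers. A second drift computation then uses this bound to control the regret. We know of no simpler earlier proof for this algorithm.

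In this paper, we remove the first stage. If the constraints rise by at most $v_t$ and the Slater margin is $\varepsilon$, we compare with the point a fraction $v_t/\varepsilon$ of the way from the optimum to the Slater point. Its slack cancels the error however large the multiplier is. The only price is its squared distance from the optimum. The multiplier bound is then needed only for the fit, where we give a short form of the argument of [2].

Sections II and III recall the problem and the algorithm. Section IV states the results, and Section V assesses the simplification and the hypotheses. Section VI discusses earlier work, and Section VII concludes. The Appendix contains the proofs, which invoke no outside results.

## II. System Model and Problem Formulation

### A. System Model

**Decisions:** In epoch $t\in\{1,\dots,T\}$, the server chooses $\mathbf I_t=(\boldsymbol\phi,\sigma)$. The vector $\boldsymbol\phi\in\{0,1\}^N$ selects at most $m$ of the $N$ devices, and $\sigma\in[1,\sigma_{\max}]$ scales the number of training iterations. These decisions form the set $\mathcal X$. Allowing $\boldsymbol\phi\in[0,1]^N$ with $\sum_i\phi_i\le m$ gives the relaxation $\tilde{\mathcal X}$.

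**Cost and Convergence:** The functions in [1, (7)–(9)] have the form

$$f_t=\sigma\sum_i c_{t,i}\phi_i^2,\qquad g_t^0=\mathcal F_t\Big(\mathbf w_t+\sum_i\phi_i\boldsymbol\rho_{t,i}\Big)-\tau,\qquad g_t^i=\theta_{t,i}\phi_i\sigma-\sigma+1. \tag{1}$$

Here $c_{t,i}$ is a resource cost, $\mathcal F_t$ a convex loss, $\mathbf w_t$ a model, $\boldsymbol\rho_{t,i}$ a normalized update, $\tau$ a loss tolerance, and $\theta_{t,i}$ a local accuracy.

### B. Problem Formulation

The goal is to minimize $\sum_t f_t(\mathbf I_t)$ subject to $\sum_t\mathbf g_t(\mathbf I_t)\preceq\mathbf 0$. The input sequence is fixed, and $f_t,\mathbf g_t$ are revealed after $\mathbf I_t$ is chosen.

Like [1], we analyze general functions. Throughout, $\tilde{\mathcal X}\supseteq\mathcal X$ is any compact convex set of diameter at most $R$, each $f_t$ is differentiable, and each $\mathbf g_t$ is continuous. Norms are Euclidean, and $[\cdot]^+$ is the coordinatewise positive part. If the input stops at epoch $T$, put $\mathbf g_{T+1}=\mathbf g_T$. Table I collects the notation.

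**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $\mathbf x_t$ | Fractional decision, written $\tilde{\mathbf I}_t$ in [1] |
| $\mathbf x_t^*$, $\mathbf I_t^*$ | Minimizers of $f_t$ subject to $\mathbf g_t\preceq\mathbf 0$, over $\tilde{\mathcal X}$ and $\mathcal X$ |
| $v_t$ | $\max_{\mathbf x\in\tilde{\mathcal X}}\lVert[\mathbf g_{t+1}(\mathbf x)-\mathbf g_t(\mathbf x)]^+\rVert$ |
| $\overline V$, $V_g$, $Q_g$ | $\max_t v_t$, $\ \sum_{t=1}^T v_t$, $\ \sum_{t=1}^T v_t^2$ |
| $V_x$ | $\sum_{t=2}^T\lVert\mathbf x_t^*-\mathbf x_{t-1}^*\rVert$ |

## III. Online Algorithm Design

### A. Online Learning Algorithm

We use the recursion of [1], [2] unchanged. Fix $\alpha,\mu>0$, $\mathbf x_1\in\tilde{\mathcal X}$ and $\boldsymbol\lambda_1=\mathbf 0$. In epoch $t$, play a rounding $\mathbf I_t$ of $\mathbf x_t$, observe $f_t$ and $\mathbf g_t$, and set

$$\boldsymbol\lambda_{t+1}=[\boldsymbol\lambda_t+\mu\,\mathbf g_t(\mathbf x_t)]^+, \tag{2}$$

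$$\mathbf x_{t+1}\in\arg\min_{\mathbf x\in\tilde{\mathcal X}}\Big\{\nabla f_t(\mathbf x_t)^\top(\mathbf x-\mathbf x_t)+\boldsymbol\lambda_{t+1}^\top\mathbf g_t(\mathbf x)+\frac{\|\mathbf x-\mathbf x_t\|^2}{2\alpha}\Big\}. \tag{3}$$

### B. Randomized Rounding Algorithm

The rounding in [1] is designed to keep $\sigma$ fixed and return $\mathbf I_t\in\mathcal X$ with $E[\mathbf I_t]=\mathbf x_t$. We call any such rule *unbiased*. The choice of rule plays no role in our analysis.

Madow's systematic sampling [3] is one example. Put $s_i=\sum_{j\le i}\phi_j$, draw $\xi$ uniformly from $[0,1)$, and replace $\phi_i$ by

$$\lfloor s_i+\xi\rfloor-\lfloor s_{i-1}+\xi\rfloor\in\{0,1\}.$$

This has mean $\phi_i$ because $E\lfloor s+\xi\rfloor=s$. The number of selected devices is $\lfloor s_N+\xi\rfloor\le m$.

## IV. Performance Analysis

### A. Performance Metrics

**Dynamic Regret:** The integral and fractional versions are

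$$Reg_T^d=\sum_{t=1}^T\big(E[f_t(\mathbf I_t)]-f_t(\mathbf I_t^*)\big),\qquad \widetilde{Reg}_T^d=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big).$$

**Dynamic Fit:** Likewise,

$$Fit_T^d=\Big\|\Big[\sum_{t=1}^TE[\mathbf g_t(\mathbf I_t)]\Big]^+\Big\|,\qquad \widetilde{Fit}_T^d=\Big\|\Big[\sum_{t=1}^T\mathbf g_t(\mathbf x_t)\Big]^+\Big\|.$$

We write $J_T=\|\sum_{t=1}^T(E[\mathbf g_t(\mathbf I_t)]-\mathbf g_t(\mathbf x_t))\|$ for the Jensen gap, which [1] bounds by a term denoted $M\sigma_\beta^\beta$. It vanishes for unbiased rounding and constraints affine in $\boldsymbol\phi$. In general it depends on $T$.

### B. Regret and Fit Analysis

**Roadmap:** Lemma 1 transfers fractional bounds to integral decisions, and Lemma 2 expands one dual step. Theorem 1 (fit) and Theorem 2 (regret) then follow independently of each other. Corollary 1 gives the rates.

**Assumptions:** The first three are those listed in [1].

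*Assumption 1:* $\|\nabla f_t\|\le F$ and $\|\mathbf g_t\|\le G$ on $\tilde{\mathcal X}$ for all $t$.

*Assumption 2:* There are $\varepsilon>0$ and points $\hat{\mathbf x}_t\in\tilde{\mathcal X}$ with $\mathbf g_t(\hat{\mathbf x}_t)\preceq-\varepsilon\mathbf 1$.

*Assumption 3:* $\overline V<\varepsilon$.

The proof in [1] uses two more, in (39)–(42) and in (29) respectively. Section V explains why they are needed and how they relate to (1).

*Assumption 4:* Each $f_t$ and each coordinate of $\mathbf g_t$ is convex.

*Assumption 5:* $E[f_t(\mathbf I_t)]=f_t(\mathbf x_t)$. This holds for unbiased rounding and costs affine in $\boldsymbol\phi$.

**Lemma 1.** *We have $Fit_T^d\le\widetilde{Fit}_T^d+J_T$. Under Assumption 5, also $Reg_T^d\le\widetilde{Reg}_T^d$.*

*Proof.* Given in Appendix A. □

**Lemma 2.** *Under Assumption 1, for $1\le t\le T$,*

$$\Delta_t:=\frac{\|\boldsymbol\lambda_{t+2}\|^2-\|\boldsymbol\lambda_{t+1}\|^2}{2\mu}\le\boldsymbol\lambda_{t+1}^\top\big(\mathbf g_t(\mathbf x_{t+1})+v_t\mathbf 1\big)+\frac{\mu G^2}{2}. \tag{4}$$

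*Proof.* Given in Appendix B. □

**Theorem 1.** *Under Assumptions 1–3,*

$$\widetilde{Fit}_T^d\le\frac{\|\boldsymbol\lambda_{T+1}\|}{\mu}\le\frac{\bar\lambda}{\mu},\qquad\text{where }\ \bar\lambda:=\mu G+\frac{2FR+R^2/(2\alpha)+\mu G^2/2}{\varepsilon-\overline V}.$$

*Proof.* Given in Appendix C. □

**Theorem 2.** *Put*

$$B_T=\frac{RV_x}{\alpha}+\frac{R^2}{2\alpha}+\frac{\alpha F^2T}{2}+\frac{\mu G^2(T+1)}{2}.$$

*If Assumptions 1, 2 and 4 hold and $\overline V\le\varepsilon$, then*

$$\widetilde{Reg}_T^d\le B_T+\frac{R^2Q_g}{2\alpha\varepsilon^2}. \tag{5}$$

*In particular, under Assumptions 1–5 we obtain the bound of [1, Thm. 2]:*

$$Reg_T^d\le\widetilde{Reg}_T^d\le\mathcal R_T:=B_T+\bar\lambda V_g. \tag{6}$$

*Proof.* Given in Appendix D. □

**Corollary 1.** *Suppose Assumptions 1–5 hold, and regard $F,G,R,\varepsilon$ and $\varepsilon-\overline V$ as constants. Let $W=\max\{1,V_x,V_g\}$. The steps $\alpha=\mu=\sqrt{W/T}$ give*

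$$Reg_T^d\le\mathcal O(\sqrt{WT}),\qquad Fit_T^d\le\mathcal O(T/W)+J_T.$$

*The steps $\alpha=\mu=T^{-1/3}$ give*

$$Reg_T^d\le\mathcal O(WT^{1/3}+T^{2/3}),\qquad Fit_T^d\le\mathcal O(T^{2/3})+J_T.$$

*Both statements also hold with $W=\max\{1,V_x,Q_g\}$.*

*Proof.* Since $W=\mathcal O(T)$, the common step $\eta$ is bounded in both cases. Theorem 1 gives fractional fit $\mathcal O(\eta^{-2})$. Since $Q_g\le\varepsilon V_g$, (5) gives fractional regret at most $\mathcal O(W/\eta+\eta T)$. Substitute $\eta$ and apply Lemma 1. □

The floor $W\ge1$, left implicit in [1], keeps the step from vanishing on static inputs.

## V. Evaluation

### A. Comparison with the Earlier Proof

Table II lists what each regret proof requires.

**TABLE II: Ingredients of the Regret Proof**

| Ingredient | [1], [2] | This paper |
|---|---|---|
| Negative drift for large multipliers | Needed ([1, (31)–(33)]) | Not used |
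| First-crossing argument | Needed ([1, (34)–(35)]) | Not used |
| Telescoping of a one-step inequality | Needed | Needed |
| Slater margin | $\varepsilon>\overline V$ | $\varepsilon\ge\overline V$ |
| Cost of changing constraints | $\bar\lambda V_g$ | $R^2Q_g/(2\alpha\varepsilon^2)$ |

The multiplier estimate is not concealed in the new argument: (5) remains finite at $\overline V=\varepsilon$, where $\bar\lambda$ is infinite.

The gain can also change the rate. Suppose $v_t=T^{-1/3}$, $V_x=\mathcal O(T^{1/3})$ and $\alpha=\mu=T^{-1/3}$. Then $\mathcal R_T$ has order $T$, while the right side of (5) is $\mathcal O(T^{2/3})$.

### B. Scope of the Hypotheses

The formulas (1), read literally on $\tilde{\mathcal X}$, generally satisfy neither Assumption 4 nor Assumption 5. Thus neither our regret proof nor that of [1] applies to them as written. The following observations are not used in the proofs.

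**Convexity Is Needed:** Take $\mathbf g_t\equiv-\mathbf 1$ and a fixed smooth cost. Start at a stationary point that is not a global minimizer. The iterate never moves, so the fractional regret is linear. Yet $\mathcal R_T=\mathcal O(T^{2/3})$ for $\alpha=\mu=T^{-1/3}$.

**Unbiased Rounding Is Not Enough:** Take $N=m=2$, $\sigma\in[1,2]$, and the static functions

$$f=\sigma(\phi_1^2+3\phi_2^2),\qquad g^0=(2-\phi_1-\phi_2)^2-1,\qquad g^1=g^2=1-\sigma.$$

They have the form (1) and satisfy Assumptions 1–3, with Slater point $(0.9,0.9,1.9)$. Start at $\sigma=1$ and take $\alpha=\mu=T^{-1/3}$.

By induction, the multipliers of $g^1,g^2$ stay zero and (3) keeps $\sigma=1$, because $\partial f/\partial\sigma\ge0$. The run therefore coincides with the run on the face $\sigma=1$ with the single constraint $g^0$. That problem satisfies Assumptions 1–4.

On this face, put $r=1-\phi_1-\phi_2$, so that $g^0=2r+r^2\ge2r$. Then

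$$(\phi_1-\tfrac34)^2+3(\phi_2-\tfrac14)^2=f-\tfrac34+\tfrac32r\le f-\tfrac34+\tfrac34g^0.$$

Hence the fractional optimum is $\mathbf z=(\frac34,\frac14)$, with cost $\frac34$. Summing along the run and using (5) and Theorem 1 gives $\sum_t\|\boldsymbol\phi_t-\mathbf z\|^2=\mathcal O(T^{2/3})$. By Cauchy–Schwarz, $\sum_t\|\boldsymbol\phi_t-\mathbf z\|=\mathcal O(T^{5/6})$.

Every unbiased rounding has expected cost $\phi_1+3\phi_2$, which equals $\frac32$ at $\mathbf z$. The integral optimum $(1,0)$ costs $1$. Therefore

$$Reg_T^d=T/2+\mathcal O(T^{5/6}),\qquad\text{whereas}\qquad\mathcal R_T=\mathcal O(T^{2/3}).$$

So the integral bound is false without Assumption 5, even for functions of the form (1).

**A Formulation Meeting Both Hypotheses:** Run the algorithm in the variables $(\boldsymbol\psi,\sigma)$, where $\boldsymbol\psi=\sigma\boldsymbol\phi$. The relaxed domain is again a polytope. Use the cost $\sum_ic_{t,i}\psi_i$, which agrees with (1) on integral decisions, and the constraint functions

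$$\theta_{t,i}\psi_i-\sigma+1\qquad\text{and}\qquad\sigma g_t^0(\boldsymbol\psi/\sigma).$$

The former are affine, and the latter is the perspective of a convex function, so Assumption 4 holds. Unbiased rounding of $\boldsymbol\psi/\sigma$ gives Assumption 5. The feasible decisions of each epoch are unchanged.

Whenever these functions satisfy Assumptions 1–3, Theorem 2 therefore bounds the integral regret of the original selection problem. In the fit, the global-loss constraint is now weighted by $\sigma_t$.

## VI. Related Work

Three lines of research bear on our argument.

**Analyses of the Same Recursion:** Chen *et al.* [2] introduced (2)–(3) and proved the fractional bounds. Jin *et al.* [1] added rounding and applied the method to federated learning. Lemma 2 is the standard drift estimate used there and in virtual-queue analyses such as [4]. The gradient-step expansion and the path-length summation are Zinkevich's [5].

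Works [1], [2] are the closest to ours, and Appendix C is essentially their argument. Our contribution is a regret proof that does without it, together with the sharper bound (5).

**Other Primal-Dual Algorithms:** Liu *et al.* [6] obtain dynamic guarantees without Slater's condition by changing the queue update. Wang *et al.* [7] penalize $[\mathbf g_t]^+$, so the multiplier term is nonnegative and can be discarded in the regret proof. Yu *et al.* [8] stabilize the dual process with a regularizer.

These methods have advantages in their assumptions or rates. Their proofs rely on the modified updates, so they do not establish Theorem 2 for (2)–(3).

**Tightened Constraints:** Mixing a point with a Slater point to gain slack is classical, as in Robinson's error bound [9]. Mahdavi *et al.* [10] tighten constraints to eliminate long-term violation. Hamoud *et al.* [11] use tightening to remain feasible under slowly changing constraints.

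In [10], [11], the tightening belongs to the algorithm and secures feasibility. We apply it only to the comparison point, where it removes the multiplier from the regret analysis.

## VII. Conclusion

The dynamic regret theorem for online participant selection needs no bound on the multipliers. A comparison point with slack $v_t$ absorbs the delay in the constraints, and what remains is the analysis of online gradient descent. Under the hypotheses used by the original proof, this gives the original bound and improves its dependence on the variation of the constraints.

## Appendix

### A. Proof of Lemma 1

The map $[\cdot]^+$ is nonexpansive, so $\|[\mathbf a]^+\|\le\|[\mathbf b]^+\|+\|\mathbf a-\mathbf b\|$. This gives the fit inequality. For the regret, $E[f_t(\mathbf I_t)]=f_t(\mathbf x_t)$ by Assumption 5, and $f_t(\mathbf I_t^*)\ge f_t(\mathbf x_t^*)$ because $\mathcal X\subseteq\tilde{\mathcal X}$. □

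### B. Proof of Lemma 2

By (2), $\|\boldsymbol\lambda_{t+2}\|^2\le\|\boldsymbol\lambda_{t+1}+\mu\mathbf g_{t+1}(\mathbf x_{t+1})\|^2$. Expand the square and use $\|\mathbf g_{t+1}\|\le G$, $\ \mathbf g_{t+1}\preceq\mathbf g_t+v_t\mathbf 1$ and $\boldsymbol\lambda_{t+1}\succeq\mathbf 0$. □

### C. Proof of Theorem 1

Comparing the objective of (3) at $\mathbf x_{t+1}$ and at $\hat{\mathbf x}_t$ gives

$$\boldsymbol\lambda_{t+1}^\top\mathbf g_t(\mathbf x_{t+1})\le-\varepsilon\,\boldsymbol\lambda_{t+1}^\top\mathbf 1+FR+\frac{R^2}{2\alpha}.$$

Insert this in (4). Since $\boldsymbol\lambda_{t+1}^\top\mathbf 1\ge\|\boldsymbol\lambda_{t+1}\|$, the definition of $\bar\lambda$ yields

$$\Delta_t\le(\varepsilon-\overline V)\big(\bar\lambda-\mu G-\|\boldsymbol\lambda_{t+1}\|\big).$$

Thus the norm of the multiplier cannot increase from a value above $\bar\lambda-\mu G$. It starts at zero and, by (2), increases by at most $\mu G$ per step. Hence it never exceeds $\bar\lambda$.

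Finally, (2) gives $\boldsymbol\lambda_{T+1}\succeq\mu\sum_{t=1}^T\mathbf g_t(\mathbf x_t)$ and $\boldsymbol\lambda_{T+1}\succeq\mathbf 0$. So $\mathbf 0\preceq[\sum_t\mathbf g_t(\mathbf x_t)]^+\preceq\boldsymbol\lambda_{T+1}/\mu$, and taking norms completes the proof. □

### D. Proof of Theorem 2

Define the gradient step and the shifted comparison point by

$$\mathbf y_t=\mathbf x_t-\alpha\nabla f_t(\mathbf x_t),\qquad \mathbf u_t=\mathbf x_t^*+\frac{v_t}{\varepsilon}(\hat{\mathbf x}_t-\mathbf x_t^*).$$

Since $v_t\le\varepsilon$, convexity gives $\mathbf u_t\in\tilde{\mathcal X}$ and $\mathbf g_t(\mathbf u_t)\preceq-v_t\mathbf 1$. Also $\|\mathbf u_t-\mathbf x_t^*\|\le Rv_t/\varepsilon$.

Up to a constant, the objective of (3) is $\boldsymbol\lambda_{t+1}^\top\mathbf g_t(\mathbf x)+\|\mathbf x-\mathbf y_t\|^2/(2\alpha)$. Therefore

$$
\begin{aligned}
2\alpha\Big(\Delta_t-\frac{\mu G^2}{2}\Big)
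&\overset{(7a)}{\le}2\alpha\,\boldsymbol\lambda_{t+1}^\top\big(\mathbf g_t(\mathbf x_{t+1})-\mathbf g_t(\mathbf u_t)\big)\\
&\overset{(7b)}{\le}2(\mathbf x_{t+1}-\mathbf y_t)^\top(\mathbf u_t-\mathbf x_{t+1})\\
&\overset{(7c)}{\le}\|\mathbf x_t^*-\mathbf y_t\|^2-\|\mathbf x_t^*-\mathbf x_{t+1}\|^2+\|\mathbf u_t-\mathbf x_t^*\|^2.
\end{aligned}\tag{7}
$$

Inequality (7a) is (4) combined with $v_t\mathbf 1\preceq-\mathbf g_t(\mathbf u_t)$. Inequality (7b) is the optimality condition for (3): compare $\mathbf x_{t+1}$ with $\mathbf x_{t+1}+s(\mathbf u_t-\mathbf x_{t+1})$, use convexity of $\mathbf g_t$, divide by $s$, and let $s\downarrow0$. In (7c), the right side minus the left side equals $\|(\mathbf x_{t+1}-\mathbf y_t)-(\mathbf u_t-\mathbf x_t^*)\|^2$.

Expanding the square and using convexity of $f_t$ gives

$$\|\mathbf x_t^*-\mathbf y_t\|^2\le\|\mathbf x_t^*-\mathbf x_t\|^2-2\alpha\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big)+\alpha^2F^2.$$

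Substituting in (7), we obtain

$$f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\le\frac{\|\mathbf x_t^*-\mathbf x_t\|^2-\|\mathbf x_t^*-\mathbf x_{t+1}\|^2}{2\alpha}-\Delta_t+\frac{\alpha F^2+\mu G^2}{2}+\frac{R^2v_t^2}{2\alpha\varepsilon^2}.$$

Now sum over $t=1,\dots,T$. For $t\ge2$,

$$\|\mathbf x_t^*-\mathbf x_t\|^2-\|\mathbf x_{t-1}^*-\mathbf x_t\|^2\le2R\|\mathbf x_t^*-\mathbf x_{t-1}^*\|,$$

so the first terms contribute at most $(R^2+2RV_x)/(2\alpha)$. The terms $-\Delta_t$ telescope to at most $\|\boldsymbol\lambda_2\|^2/(2\mu)\le\mu G^2/2$. This proves (5).

Under Assumption 3, we have $Q_g\le\varepsilon V_g$, and $R^2/(2\alpha\varepsilon)\le\bar\lambda$ directly from the formula defining $\bar\lambda$. So (5) and Lemma 1 give (6). □
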